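# Random Sparse Finite State Controllers Have Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite state controllers give an agent the memory it needs in a partially observable Markov decision process (POMDP). To train them at scale, Aberdeen and Baxter proposed using many internal states, each wired to a few randomly chosen successors. We prove that purely random wiring has a ceiling that neither more states nor better training can lift. In every POMDP with noisy observations, the information that a large randomly wired controller carries into its future actions is bounded by a constant. This constant is independent of the number of internal states, the number of world states and the horizon. We also determine when random wiring becomes expressive: with $a$ observations, the out-degree needed to represent all $m$-node policy graphs is of order $m^{1-1/a}$. Sparsity alone does not cause the ceiling, since one explicit wiring of out-degree two and polynomial size represents them all.

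**Keywords:** POMDPs, Finite State Controllers, Random Automata, Overparameterisation

## 1. Introduction

An agent that sees only part of the state of its world must remember in order to act well. A finite state controller (FSC) does this with a set of internal states, or I-states, updated after each observation. Given enough I-states, FSCs approach the optimal long-term average reward of any finite POMDP (Chatterjee et al., 2022), and their parameters can be trained by gradient ascent (Meuleau et al., 1999).

Training is sensitive to the initial controller, and remains so for current methods (Baumgartner et al., 2026). Aberdeen and Baxter (2002) found one reason: when the I-states are undifferentiated, the gradient of the transition parameters vanishes. Their remedy was to allow each I-state only two or three randomly chosen successors per observation. This breaks the symmetry and makes the cost of a step independent of the number of I-states. They noted that a random wiring might exclude good policies. They also used surplus I-states, much as one uses surplus hidden units in a neural network.

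This raises the question of whether surplus I-states can make up for random wiring. For feed-forward networks the corresponding answer is yes: a large enough random network can be pruned to approximate any small one (Malach et al., 2020). A random sparse FSC with $n$ I-states has exponentially many deterministic prunings, so one might expect the same.

We show that the answer is no. An FSC with $n$ I-states can store $\log n$ nats. With random wiring of fixed out-degree, only a bounded amount of this can influence its behaviour in a noisy world. The bound holds for all parameter settings at once, including those chosen with full knowledge of the world and the wiring.

Section 2 defines the model and Section 3 states the memory bound. Section 4 finds the out-degree needed to represent all policy graphs of a given size, and examines self-transitions. Section 5 gives a sparse wiring with no ceiling. The proofs are collected in Appendix A.

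## 2. POMDPs and Sparse Controllers

### 2.1 POMDP Definition

A *world* has a finite state set, a set $\mathcal Y$ of $a\ge2$ observations, and a set $\mathcal U$ of $b$ actions. In state $X_t$ it emits $Y_t\sim\nu(\cdot|X_t)$, receives an action $U_t$, and moves to $X_{t+1}\sim q(\cdot|X_t,Y_t,U_t)$. The reward is a function of $(X_t,Y_t,U_t)$, and $\eta$ denotes its expected long-term average.

The world is *$\delta$-noisy*, for $0<\delta\le1/2$, if
$$\nu(y|x)\le1-\delta\qquad\text{for all }x,y.$$
Unreliable sensors give this property. Transition noise is covered too: if no observation has probability above $1-\delta$ given the previous state and action, we take that pair as the state. We make no mixing or observability assumption.

### 2.2 Sparse FSCs

Write $[n]=\{1,\dots,n\}$ for the I-states, and call an element of $[n]\times\mathcal Y$ a *pair*.

**Definition 1** *A* wiring *of out-degree $k$ is a map $\Gamma:[n]\times\mathcal Y\times[k]\to[n]$. It is* random *if its values are independent and uniform. A* controller *on $\Gamma$ assigns to each pair a distribution on $[k]\times\mathcal U$. At time $t$ it draws a slot $J_t$ and an action $U_t$ from the distribution assigned to $(G_t,Y_t)$, and moves to I-state $G_{t+1}=\Gamma(G_t,Y_t,J_t)$.*

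This includes every choice of the transition rule $\omega(h|g,y)$ and action rule $\mu(u|h,y)$ of Aberdeen and Baxter that respects the wiring, however they are parameterised.

### 2.3 Mathematical Preliminaries

Logarithms are natural. *With high probability* means with probability tending to one over the wiring as $n\to\infty$, with everything else fixed. The probability that every pair has $k$ distinct successors tends to a positive constant, so our results also hold when successors are drawn without replacement.

The process $(X_t,G_t)$ is a finite Markov chain, and we allow it to have several stationary distributions. From any initial condition, $\eta$ is the mean reward under one of them.

## 3. The Memory of Random Sparse FSCs

### 3.1 Usable Memory

Stored information affects the reward only through the actions. We therefore measure how much the next $R$ actions reveal about the present world state, beyond what the agent is about to observe anyway.

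**Definition 2** *For a stationary run of a controller, the* usable memory *at horizon $R$ is*
$$M_R=\sum_{t=0}^{R-1}I(X_0;U_t\mid Y_0,\dots,Y_t,\,U_0,\dots,U_{t-1}).$$

This is a form of directed information (Massey, 1990), and it has a direct interpretation. An *amnesic agent* takes over at time $0$ knowing nothing of the past, and has unlimited memory from then on. Let $P$ be the law of $(X_0,Y_0,U_0,\dots,Y_{R-1},U_{R-1})$ under the controller. Let $P^\sigma$ be its law when $X_0$ has the same distribution but the amnesic agent $\sigma$ acts. The world's factors cancel in the likelihood ratio, so the chain rule gives
$$M_R=\min_\sigma\,\mathrm{KL}(P\,\|\,P^\sigma).\tag{1}$$
An amnesic agent can guess $G_0$ uniformly and then run the controller, so $M_R\le\log n$.

### 3.2 The Memory Bound

**Theorem 3** *Fix a $\delta$-noisy world, an out-degree $k$ and a horizon $R$. With high probability, every controller on a random wiring satisfies, under each of its stationary distributions,*
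$$M_R\le C:=(ak)^{c\log(ak)}\log(2b),$$
*where $c$ depends only on $\delta$.*

The proof is in Appendices A.1 and A.2. The size of the world and the horizon affect how large $n$ must be, but they do not affect $C$.

The idea is that a controller with a good memory would let us predict its own wiring. Hide a small fraction of the edges. Just after the controller crosses a hidden edge, it occupies an I-state whose future behaviour suits the current world state. If $M_R$ is large, few I-states behave in this way. Noise makes the possible futures branch quickly enough that we can recognise these I-states from the visible edges alone. Each hidden edge then saves a description length proportional to $M_R$, while describing the controller's choices costs only a constant per I-state. Since a random wiring is incompressible, $M_R$ must be bounded.

### 3.3 Consequences for Reward

In the *delay world* the observations are independent fair bits, and the state holds the last $T$ of them. The reward is $1$ if $U_t=Y_{t-T}$ and $0$ otherwise. A shift register, which has out-degree one, earns $\eta=1$.

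**Corollary 4** *In the delay world, with high probability every controller on a random wiring has $\eta\le\frac12+\sqrt{C/(2T)}$, where $C$ depends only on $k$.*

**Proof** Under any amnesic agent the first $T$ rewards are independent fair bits. Under a stationary run of the controller each has mean $\eta$. By (1), data processing and Pinsker's inequality, $M_T\ge2T(\eta-\frac12)^2$. ∎

So even with two observations and two actions, the limit $n\to\infty$ can leave the agent arbitrarily close to guessing. In a general noisy world, (1) shows that an $R$-step task which all amnesic agents complete with probability at most $p$ is completed by the controller with probability at most $(C+\log2)/\log(1/p)$.

### 3.4 Related Work

Lower bounds for finite memory, from Hellman and Cover (1970) to the POMDP converse of Kutay et al. (2026), are driven by the number of memory states. They disappear as $n\to\infty$, which is the regime of Theorem 3.

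Partly controlled walks on graphs were studied by Azar et al. (1996) and Georgakopoulos et al. (2022). Doron et al. (2023, 2025) show that walks driven by weak randomness on lossless expanders spread almost uniformly. Our Lemma 11 is a statement of this kind, valid for every out-degree and every positive noise level. Spreading does not itself limit memory, since the state of a shift register is uniform.

The closest precedent for the compression step is the entropy inequalities of Backhausz and Szegedy (2018), which restrict the colourings of a random regular graph. Our setting differs in that the vertices carry a stationary measure chosen by the controller, in feedback with an arbitrary world.

## 4. Representing Policy Graphs

A *policy graph* with $m$ nodes is a map $\Delta:[m]\times\mathcal Y\to[m]$.

**Definition 5** *A wiring* implements *$\Delta$ if there are a set $A\subseteq[n]$ and a surjection $\phi:A\to[m]$ such that each pair $(g,y)$ with $g\in A$ has a successor $h\in A$ with $\phi(h)=\Delta(\phi(g),y)$.*

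A controller on the wiring can then reproduce the policy graph exactly, from any start node, with any action rule, in any world.

### 4.1 The Out-Degree Threshold

**Theorem 6** *For each $a\ge2$ there is a constant $C_a$ such that the following hold with high probability for a random wiring.*

*(i) If $k\ge C_a\,m^{1-1/a}$, it implements every policy graph with $m$ nodes.*

*(ii) If $\lfloor m/2\rfloor>(2ek^a)^{1/(a-1)}$, it fails to implement some policy graph with $m$ nodes, even if every pair is also given a self-transition.*

Appendix A.3 contains the proof. Thus unlimited I-states make a random wiring universal for policy graphs of size $\Theta(k^{a/(a-1)})$, and no larger. A dense FSC of the same out-degree already reaches size $k$. The gain is quadratic for binary observations, and its exponent approaches one as the number of observations grows.

The obstruction appears at small sizes. The Pentagon experiments of Aberdeen and Baxter have $a=28$ and $k\le3$. For these values the proof of (ii) shows that a large, purely random wiring cannot hold one of four symbols indefinitely while all observations keep occurring.

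### 4.2 Self-Transitions

Aberdeen and Baxter suggest, as a heuristic, always letting an I-state return to itself. Theorem 3 does not cover such wirings. They can nevertheless lose the entire benefit of memory.

In the *ring world* the state lies in $\mathbb Z_p$, the observation is uniform on $\{1,\dots,a\}$, and $X_{t+1}=X_t+Y_t$. The agent is paid $1$ for naming $X_{t+1}$. A policy graph with $p$ nodes, started at the correct node, earns $\eta=1$ by dead reckoning.

**Theorem 7** *Let $p\ge5a(5ak)^{12}$ be prime. With high probability, every controller on a random wiring with self-transitions added earns $\eta=1/p$ in the ring world, from every initial condition. Indeed, $G_t$ is independent of $X_t$ under every stationary distribution.*

The proof is in Appendix A.4.

### 4.3 Related Work

For $k=1$ the wiring is a random deterministic automaton, whose closed components are well understood (Cai and Devroye, 2017). Our proof of Theorem 6(i) uses methods from random constraint satisfaction: a second moment over overlap matrices (Achlioptas and Naor, 2005), weights that cancel its linear term (Achlioptas and Peres, 2004), and amplification by concentration (Frieze, 1990). The closure argument of Lemma 10 follows an idea of Łuczak (1991).

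## 5. A Universal Sparse FSC

**Theorem 8** *For every $m\ge2$ there is an explicit wiring of out-degree two, with at most $(2m)^{2\log_2(2a)}$ I-states, that implements every policy graph with $m$ nodes.*

The controller uses its binary choices to spell out a recent node of the policy graph, while a buffer holds the observations received since. Appendix A.5 gives the construction. The wiring needs no knowledge of the world and keeps the low cost per step of a sparse FSC. As $m$ grows it attains the reward of every policy graph.

## 6. Future Work

We have not found the best constant in Theorem 3. Applying Theorem 6(i) to a binary shift register shows that it must be at least $2\log k-O(1)$, far below our upper bound. Theorem 3 also leaves open worlds in which noise enters only occasionally.

Theorem 8 concerns representation. It remains to be seen whether some universal sparse wiring also makes gradient ascent efficient.

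## 7. Conclusion

Surplus I-states do not compensate for random sparse wiring. In any noisy POMDP the usable memory of such a controller stays bounded as it grows, and representing all $m$-node policy graphs takes out-degree of order $m^{1-1/a}$. Both limits disappear at out-degree two when the wiring is designed.

## Appendix A. Proofs

### A.1 Small Sets in a Random Wiring

Regard each triple $(g,y,j)$ as an edge from $g$ to $\Gamma(g,y,j)$. Put $d=ak$ and $D=(5d)^6$. Let $e(A)$ be the number of edges with both ends in $A$.

Call a wiring *thin* if, for every integer $r\ge1$,
$$|A|\le nD^{-r}\quad\Longrightarrow\quad e(A)\le(1+1/r)|A|.$$
Call $g$ *tree-like to depth $H$* if the walks of length at most $H$ from $g$ all end at different I-states.

**Lemma 9** *Fix $H$. With high probability a random wiring is thin, and all but $\sqrt n$ I-states are tree-like to depth $H$.*

**Proof** Let $s\le nD^{-r}$ and $t=\lfloor s/r\rfloor+1$. The expected number of sets of size $s$ spanning at least $s+t$ edges is at most
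$$\binom ns\binom{ds}{s+t}(s/n)^{s+t}\le(e^4d^3)^s(s/n)^t\le(e^4d^3)^sD^{-s/2}\sqrt{s/n}\le2^{-s}\sqrt{s/n}.$$
The sum over $s\ge1$ and $r\le\log n$ tends to zero. A given I-state fails to be tree-like with probability $O(1/n)$, so Markov's inequality gives the second claim. ∎

Call $B$ *$r$-closed* if no set $W$ disjoint from $B$, with $|W|\le r$, has $e(B\cup W)>e(B)+|W|$.

**Lemma 10** *In a thin wiring, every nonempty $A$ with $|A|\le nD^{-3r}$ lies in an $r$-closed set of size at most $4r|A|$.*

**Proof** Add violating sets $W$ one at a time. After $s$ additions there are $v\le rs$ new I-states and at least $v+s$ edges. If $s=3|A|+1$, the total size is at most $5r|A|\le nD^{-2r}$. Thinness then gives
$$v+s\le\Big(1+\frac1{2r}\Big)(|A|+v)\le\tfrac32|A|+v+\tfrac s2,$$
a contradiction. So the process stops with $s\le3|A|$. ∎

Let $N_T(A)$ be the number of times $0\le t<T$ with $G_t\in A$. In the next lemma and in Appendix A.2, implied constants depend only on $\delta$.

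**Lemma 11** *There is $\alpha_0=\exp(-O(\log^2d))$ with the following property. For any stationary run on a thin wiring in a $\delta$-noisy world, any $A$ with $|A|\le\alpha_0n$, and any $T\ge1$,*
$$\Pr\big(N_T(A)>T/2\big)\le d^{O(1)}\,T^{-3/2}.$$

**Proof** Given the past, any particular edge is taken next with probability at most $1-\delta$. We use this to compare the time spent in a set with the time spent in a much smaller one.

Let $r\ge2$ and $0<|A|\le nD^{-6r}$. Choose a $2r$-closed set $B_0\supseteq A$ of size at most $8r|A|$. Let $B_{i+1}$ consist of the I-states of $B_i$ with at least two edges into $B_i$. Thinness gives $|B_{i+1}|\le e(B_i)/2\le\frac34|B_i|$. Hence for some $\ell=O(\log(rd))$, the set $A'=B_\ell$ has $|A'|\le D^{-6}|A|$.

Closedness has two consequences.

- A walk cannot leave $B_0$ and return after at most $r$ intermediate I-states.
- From an I-state outside $B_0$, at most one walk of length $r$ first enters $B_0$ at its last step.

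To see these, suppose either fails, and let $W$ be the I-states outside $B_0$ on the offending walks. Each has an edge into $B_0\cup W$. One further edge comes from the departure or from the branching, contradicting closedness.

Thus an entry into $B_0$ at time $t\ge r$ requires the run to follow $r$ edges determined by $G_{t-r}$. Let $E_i$ count the exits from $B_i$ in the first $T$ steps. Entries and exits alternate, so
$$E_0\le r+(1-\delta)^rT+\xi,$$
where $\xi$ is a sum of $r$ martingales, one for each residue of $t$ modulo $r$.

An exit from $B_i$ either leaves $B_0$ or lands in $B_0\setminus B_i$. From $B_i\setminus B_{i+1}$, the run exits $B_i$ with conditional probability at least $\delta$. Therefore
$$E_i\le E_0+N_T(B_0\setminus B_i)+1,\qquad \delta N_T(B_i\setminus B_{i+1})\le E_i+\xi_i,$$
with $\xi_i$ a martingale. Each martingale above has at most $T$ increments bounded by one, and so has $L^4$ norm at most $2\sqrt T$ by Azuma's inequality. Induction on $i$ gives
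$$N_T(B_0\setminus B_\ell)\le(1+1/\delta)^\ell\Big(E_0+1+\sum_{i<\ell}|\xi_i|\Big).$$
We conclude that
$$N_T(A)\le N_T(A')+\epsilon_rT+\Xi_r,\qquad \epsilon_r=(rd)^{O(1)}(1-\delta)^r,\quad\|\Xi_r\|_4\le(rd)^{O(1)}\sqrt T.\tag{2}$$

Choose $r_0=O(\log d)$, at least $2$, with $\sum_{r\ge r_0}\epsilon_r\le1/4$. Set $\alpha_0=D^{-6r_0}$. Starting from $A_{r_0}=A$, iterate the construction to obtain sets $A_{r+1}=A_r'$, which are eventually empty. Taking expectations in (2) and letting $T\to\infty$ gives $\Pr(G_0\in A_r)\le\sum_{s\ge r}\epsilon_s$.

For a given $T$, choose $r_1=O(\log(dT))$, at least $r_0$, so that this sum is at most $T^{-3}$. Then $N_T(A_{r_1})=0$ except with probability $T^{-2}$. In that case $N_T(A)>T/2$ forces $\sum_{r_0\le r<r_1}\Xi_r>T/4$. By the fourth moment bound, this has probability at most $(r_1d)^{O(1)}T^{-2}$. ∎

### A.2 Proof of Theorem 3

Fix the world and $R$. Define the *context* and the *record* at time $t$ by
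$$Z_t=\big((X_s,Y_s,U_s)_{t-R\le s<t},\,X_t\big),\qquad W_t=(Y_s,U_s)_{t\le s<t+R}.$$
Both range over finite sets that do not depend on $n$.

Let $P_{z,g}$ be the law of the record when the controller starts at $g$ and the world starts at the last state of $z$. Let $p_z(w)$ be the probability that this world emits the observations of $w$ when it is fed the actions of $w$.

Put $F_{\max}=\lceil\log(2b^R)\rceil$. A *score* for a controller is a function $F(z,w)$ with values in $\{0,\dots,F_{\max}\}$ such that
$$\frac1n\sum_g\sum_wP_{z,g}(w)\,e^{F(z,w)}\le2\qquad\text{for every }z.\tag{3}$$

#### A.2.1 Sketches

A *sketch* marks each pair as *hidden*, or else assigns it one slot and one action. It *traces* $w$ from $g$ if following these assignments along the observations of $w$ meets no hidden pair and produces the actions of $w$. With $\varepsilon=\delta/2$, define
$$\hat P_{z,g}(w)=(1-\varepsilon)^{-R}\,p_z(w)\,\mathbf 1\{w\text{ is traced from }g\},\qquad V(z,g)=\sum_w\hat P_{z,g}(w)\,e^{F(z,w)}.$$
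Note that $V$ does not depend on the wiring at hidden pairs. Also $V\le(1-\varepsilon)^{-R}e^{F_{\max}}$.

A *random sketch* of a controller treats the pairs independently. It hides a pair with probability $\varepsilon$, and otherwise samples from the controller's distribution at that pair.

**Lemma 12** *If $g$ is tree-like to depth $R$, a random sketch satisfies $\mathbb E\hat P_{z,g}=P_{z,g}$ and*
$$\mathbb E\log\big(1+V(z,g)\big)\ge\frac\delta{16}\Big(\sum_wP_{z,g}(w)F(z,w)-4\Big).$$

**Proof** The pairs along any walk from $g$ of length $R$ are distinct, which gives the first claim.

Condition on the sketch along a walk that traces $w$, and run the world against the sketch. Let $j$ be the number of initial observations of this run that agree with $w$. The first $j$ steps follow the given walk. All later steps meet distinct pairs off that walk, so the run avoids hidden pairs with probability $(1-\varepsilon)^{R-j}$. Agreement for $j$ steps has probability at most $(1-\delta)^j$. The conditional expectation of the total mass of $\hat P_{z,g}$ is therefore at most
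$$\sum_{j\ge0}\Big(\frac{1-\delta}{1-\varepsilon}\Big)^j\le\frac2\delta.$$

For an integer $\lambda\ge1$, let $\beta=P_{z,g}(F\ge\lambda)$ and $\hat\beta=\hat P_{z,g}(F\ge\lambda)$. We have shown that $\mathbb E\hat\beta=\beta$ and $\mathbb E\hat\beta^2\le2\beta/\delta$. As in percolation on trees (Lyons, 1990), a second moment bound now applies: the Paley–Zygmund inequality gives $\Pr(\hat\beta\ge\beta/2)\ge\delta\beta/8$.

If $\beta\ge2e^{-\lambda/2}$, this event implies $V\ge e^{\lambda/2}$. So in all cases
$$\Pr\big(2\log(1+V)\ge\lambda\big)\ge\frac\delta8\big(\beta-2e^{-\lambda/2}\big).$$
Summing over $\lambda$ completes the proof. ∎

#### A.2.2 Predicting Hidden Edges

Call an I-state *light* if its stationary probability is at most $1/(\alpha_0n)$. Fewer than $\alpha_0n$ I-states are not light.

**Lemma 13** *With high probability, every controller, stationary distribution and score satisfy*
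$$\mathbb E\big[F(Z_1,W_1)\,\mathbf 1\{G_0\text{ light}\}\big]=O\big(a\log(2kb)/\alpha_0\big).$$

**Proof** Fix an integer $H>R$ that exceeds the logarithm of the number of contexts. We consider $\lfloor\alpha_0n/(2H)\rfloor$ runs of $H$ steps each. For large $n$, their total length $N$ lies between $\alpha_0n/3$ and $\alpha_0n/2$. The world's observations and transitions in these runs are generated from independent uniform *seeds*, which are independent of the wiring.

A *script* $\chi$ consists of:

- a sketch, and a function $F(z,w)$ with values in $\{0,\dots,F_{\max}\}$;
- an initial context and I-state for each run, with the I-states in nondecreasing order;
- a slot, an action and a binary flag for each of the $N$ steps.

There are at most $4^n$ nondecreasing lists of I-states, and at most $e^n$ lists of contexts. For large $n$ the number of scripts is thus at most $e^{C_1n}$, where $C_1=O(a\log(2kb))$.

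A script, the seeds and the wiring determine the runs, which we play in order. A step *counts* if it is flagged and its pair is hidden and has not been met before in any run. Put $\bar V(z)=\frac1n\sum_gV(z,g)$ and
$$\Psi(\chi)=\sum_{\text{steps that count}}\log\frac{1+V(z,h)}{1+\bar V(z)},$$
where $z$ and $h$ are the context and I-state just after the step.

*Upper bound.* Fix the script, the seeds and the wiring at pairs that are not hidden. This fixes $V$ and all the contexts. Reveal the successors of a hidden pair when it is first met. At a step that counts, $h$ is uniform given everything revealed so far, so the ratio above has conditional mean one. Hence $\mathbb Ee^{\Psi(\chi)}=1$. By Markov's inequality, with high probability the wiring satisfies
$$\mathbb E_{\text{seeds}}\sum_\chi e^{\Psi(\chi)}\le e^{(C_1+1)n}.$$
This event does not refer to any controller. Fix a wiring that satisfies it and the conclusions of Lemma 9. Jensen's inequality gives
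$$\mathbb E\,\Psi(\chi)\le(C_1+1)n\tag{4}$$
for every random script, even one that depends on the seeds.

*Lower bound.* Take any controller, stationary distribution and score $F$. Draw the initial contexts and I-states independently from the stationary law, and sort them by I-state. Run the controller from each, using the seeds, and write its slots and actions into the script. Up to their order, these are independent stationary runs.

Flag a step if it leaves an I-state that is light, is tree-like to depth $H$, and is left at no other step. Complete the script with $F$ and an independent random sketch.

Consider a step that leaves a light, tree-like I-state $g$. Its own run cannot visit $g$ twice. The other runs leave $g$ with probability at most $N/(\alpha_0n)\le1/2$. So, given its own run, the step is flagged with probability at least $1/2$.

A flagged step counts exactly when its pair is hidden, which has probability $\varepsilon$. This event is independent of $V(z,h)$, because $g$ cannot be reached from $h$ within $R$ steps. Moreover $h$ is tree-like to depth $R$, so Lemma 12 applies to it.

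The light I-states that are not tree-like have stationary mass $o(1)$. By (3), Lemma 12 and the bound on $V$, we have $\mathbb E\bar V(z)\le2+o(1)$, and so $\mathbb E\log(1+\bar V(z))\le\log4$. Altogether, for large $n$,
$$\mathbb E\,\Psi\ge N\Big[\frac{\delta^2}{64}\Big(\mathbb E\big[F(Z_1,W_1)\mathbf 1\{G_0\text{ light}\}\big]-5\Big)-\log4\Big].$$
The $o(1)$ terms are uniform over controllers. Comparing with (4) proves the lemma. ∎

#### A.2.3 From Scores to Memory

**Proof of Theorem 3** Fix a thin wiring satisfying Lemma 13, a controller and a stationary run.

For $0\le t<R$, let $\sigma^t$ be the amnesic agent that acts uniformly at random before time $t$, and then runs the controller from a uniform I-state. Let $\sigma^*$ use $\sigma^t$ with probability $2^{-t-2}$, and otherwise act uniformly throughout. Let $L$ be the log-likelihood ratio of $P$ to $P^{\sigma^*}$, evaluated at $(X_0,W_0)$. Then $M_R\le\mathbb EL$ by (1), and $L\le\log(2b^R)\le F_{\max}$.

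Define a function $\lambda_t$ of a context and a record by
$$\lambda_t(Z_t,W_t)=\prod_{s=t}^{R-1}\frac{P(U_s\mid X_0,Y_0,\dots,Y_s,U_0,\dots,U_{s-1})}{\sigma^0(U_s\mid Y_t,\dots,Y_s,U_t,\dots,U_{s-1})}.$$
On null histories we take the numerator to be any distribution. We set $\lambda_t=0$ where the denominator vanishes, which has probability zero in the actual run.

For a fixed context $z$, this is the likelihood ratio of some policy to $\sigma^0$. Its mean under $\frac1n\sum_gP_{z,g}$ is therefore at most one. It follows that
$$F=\min\Big\{F_{\max},\ \Big\lfloor\log^+\sum_{t<R}2^{-t-1}\lambda_t\Big\rfloor\Big\}$$
is a score.

Keeping only the component $\sigma^t$ of $\sigma^*$ gives
$$L\le(t+2)\log2+t\log b+\log\lambda_t(Z_t,W_t).$$
With $c_b=4+\log b$, we obtain
$$F(Z_t,W_t)\ge L-c_b(t+1).$$
This holds for $t\ge R$ as well, since the right side is then negative.

Suppose that $L\ge2c_bT$. Then $F(Z_t,W_t)\ge c_bT$ for all $0\le t<T$. By Lemma 11, $G_{t-1}$ is light for at least half of these $t$, except with probability $d^{O(1)}T^{-3/2}$. Stationarity and Markov's inequality give
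$$\Pr(L\ge2c_bT)\le d^{O(1)}T^{-3/2}+2\Pr\big(F(Z_1,W_1)\ge c_bT,\ G_0\text{ light}\big).$$
Summing over $T\ge1$,
$$M_R\le\mathbb EL\le c_b\,d^{O(1)}+4\,\mathbb E\big[F(Z_1,W_1)\mathbf 1\{G_0\text{ light}\}\big].$$
Lemma 13 and the value of $\alpha_0$ now give the stated bound. ∎

### A.3 Proof of Theorem 6

#### A.3.1 Part (ii)

Call a nonempty set $A$ *sustaining* if every pair in $A\times\mathcal Y$ has a random edge into $A$. The expected number of sustaining sets of size $s$ is at most
$$\binom ns(ks/n)^{as}\le\big(ek^a(s/n)^{a-1}\big)^s.$$
Put $K=(2ek^a)^{1/(a-1)}$. For $s\le n/K$ this bound is at most $2^{-s}$, and for each fixed $s$ it tends to zero. So with high probability all sustaining sets are larger than $n/K$, and at most $K$ of them can be disjoint.

Take a policy graph containing $\lfloor m/2\rfloor$ disjoint two-node sets, where every observation swaps the two nodes of each set. A self-transition cannot implement a swap. The preimages of these sets under $\phi$ would therefore be $\lfloor m/2\rfloor>K$ disjoint sustaining sets. ∎

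#### A.3.2 Part (i): An Almost Consistent Labelling

Here implied constants depend only on $a$, and $C_a$ is taken large. After changing $C_a$, we may assume that each pair has $k$ *main* and $k$ *reserve* edges, so that $d=2ak$. This subsection uses only the main edges.

Add a node $*$ with $\Delta(*,y)=*$. For a distribution $\alpha$ on nodes, let $\alpha_y$ be its image under $\Delta(\cdot,y)$. Take the distribution on $[m]$ that solves $\alpha=\frac12\,\text{uniform}+\frac1{2a}\sum_y\alpha_y$, halve it, and give mass $1/2$ to $*$. After rounding to multiples of $1/n$, we have for large $n$
$$\alpha\ge1/(5m),\qquad\alpha(*)\ge5/12,\qquad\alpha_y\le3a\,\alpha.$$

Consider labellings $\phi$ of $[n]$ by nodes, in proportions $\alpha$. A pair $(g,y)$ is *bad* if none of its main successors has label $\Delta(\phi(g),y)$.

**Lemma 14** *With high probability some labelling has at most $n^{2/3}$ bad pairs.*

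**Proof** Put $s_y=\alpha_y/\alpha-1$ and $t_y=1-s_y/(k-1)>0$. For a pair $(g,y)$ with successors $h_1,\dots,h_k$ and required label $i=\Delta(\phi(g),y)$, define the weight
$$\frac1k\sum_j\frac{\mathbf 1\{\phi(h_j)=i\}}{\alpha(i)}\prod_{j'\ne j}t_y(\phi(h_{j'})).$$
It has mean one and vanishes if the pair is bad. Let $S$ be the product of these weights over all pairs, averaged over labellings. Then $\mathbb ES=1$. We show that $\mathbb ES^2$ is at most polynomial in $n$.

Let $\rho$ be the joint empirical distribution of two labellings. Put $Q=\alpha\otimes\alpha$ and $I=\mathrm{KL}(\rho\|Q)$. There are polynomially many possible $\rho$. Two uniform labellings produce a given one with probability at most $\mathrm{poly}(n)\,e^{-nI}$.

Fix $y$ and drop it from $s_y$ and $t_y$. Let $\Lambda(i_1,i_2)$ be the expected product of the two weights of a pair $(g,y)$, when $g$ has labels $i_1$ and $i_2$. It suffices to prove
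$$a\,\mathbb E_\rho\log\Lambda\le I.\tag{5}$$

Write $r=\rho/Q\le5m$. A tilde on a function of nodes means that $\Delta(\cdot,y)$ is first applied to its arguments. Thus $\mathbb E_Q\tilde f\le9a^2\,\mathbb E_Qf$ for $f\ge0$. Define
$$\kappa=\mathbb E_\rho[s(i_1)s(i_2)],\qquad s_1(i_1)=\mathbb E_\rho[s(i_2)\mid i_1],\qquad s_2(i_2)=\mathbb E_\rho[s(i_1)\mid i_2].$$
By Pinsker's inequality, $\kappa^2$, $\mathbb E_\alpha s_1^2$ and $\mathbb E_\alpha s_2^2$ are all $O(I)$. Put $\tau=1+\kappa/(k-1)^2$, and $t_l=1-s_l/(k-1)$ for $l=1,2$. Separating the terms in which both weights select the same slot gives
$$\Lambda=\tau^{k-2}\big[\tau\tilde r/k+(1-1/k)\,\tilde t_1\tilde t_2\big].$$

Split $r=r_0+r_1$ with $r_0=\min(r,3)$, and set
$$z=(\tau\tilde r_0-1)/k+(1-1/k)(\tilde t_1\tilde t_2-1),\qquad f=a\log(1+4\tilde r_1/k).$$
The bracket in $\Lambda$ equals $1+z+\tau\tilde r_1/k$. Since $|z|\le1/2$ and $\tau\le2$,
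$$\log\Lambda\le\frac{(k-2)\kappa}{(k-1)^2}+z+\frac fa.\tag{6}$$

Let $\psi(r)=r\log r-r+1$, so that $I=\mathbb E_Q\psi(r)$. Let $\psi_0=(r_0-1)^2/6+r_1$ and $J=\mathbb E_Q\psi_0$. On $[0,5m]$ we have $\psi_0\le\psi\le6\log(5m)\,\psi_0$, and hence $J\le I\le6J\log(5m)$.

*The first two terms of (6).* We have $\mathbb E_Q\tilde r_0\le\mathbb E_Q\tilde r=1+\kappa$. By Cauchy–Schwarz,
$$\mathbb E_\rho\tilde r_0=\mathbb E_Q\tilde r_0+\mathbb E_Q[(r_0-1+r_1)(\tilde r_0-1)]\le1+\kappa+O(I).$$
Also $\mathbb E_\rho\tilde s_l=\mathbb E_\alpha[(1+s)s_l]=\kappa$ and $\mathbb E_\rho[\tilde s_1\tilde s_2]=O(I)$. The two terms therefore have $\rho$-mean at most
$$\kappa\Big[\frac{k-2}{(k-1)^2}+\frac1k+\frac1{k(k-1)^2}-\frac2k\Big]+O(I/k)=O(I/k),$$
because the bracket is zero.

*The last term of (6).* By convexity $e^f-1\le\theta\tilde r_1$, where
$$\theta=\frac{(1+20m/k)^a-1}{5m}=O\Big(\frac1k+\frac{m^{a-1}}{k^a}\Big).$$
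This is as small as we please when $C_a$ is large. We claim that
$$rf\le\psi-\psi_0+3\theta\tilde r_1.$$
For $r\le3$ this follows from $f\le\theta\tilde r_1$. For $r>3$ it follows from Young's inequality $r(f+1)\le\psi(r)+e^{f+1}-1$, together with $r+1-e\ge\psi_0$. Taking means under $Q$ gives $\mathbb E_\rho f\le I-J+27a^2\theta J\le I-J/2$.

Combining the two estimates,
$$a\,\mathbb E_\rho\log\Lambda\le I-J/2+O\big(J\log(5m)/k\big).$$
Since $k\ge C_a\sqrt m$, this proves (5).

It follows that $\Pr(S>0)\ge1/\mathrm{poly}(n)$. The least number of bad pairs changes by at most one when the successors of a single pair are changed. By the bounded differences inequality, its mean is at most a constant times $\sqrt{n\log n}$, and it is at most $n^{2/3}$ with high probability. ∎

#### A.3.3 Part (i): Repairing the Labelling

Fix a labelling from Lemma 14, chosen using only the main edges. Call the I-states labelled $*$ *spare*, and discard their labels.

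A *patch* of depth $0$ for node $i$ is an I-state with label $i$. A patch of depth $l+1$ for $i$ is a spare I-state together with, for each $y$, a reserve edge to a patch of depth $l$ for $\Delta(i,y)$. We search for patches recursively, and never examine the edges of a spare I-state twice.

Suppose that at least $n/4$ spare I-states remain unexamined. Then a new reserve edge leads to a prescribed patch of depth $l$ with conditional probability at least $p_l$, where
$$p_0=1/(5m),\qquad p_{l+1}=2^{-a-2}\min(kp_l,1)^a.$$
Here we used $1-(1-p)^k\ge\frac12\min(kp,1)$. For large $C_a$, $p_l$ at least doubles at each step until $kp_l\ge1$. So $p_\ell=2^{-a-2}$ for some $\ell=O(\log k)$.

To *repair* a pair $(g,y)$, search its $k$ reserve edges for two patches of depth $\ell$ for $\Delta(\phi(g),y)$. A repair examines at most $d^{\ell+1}$ spare I-states. For large $C_a$ it fails with conditional probability at most $k^{-4}$.

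For each pair at a labelled I-state that is not bad, select one correct main successor. Then apply the following rules for as long as possible.

1. Repair, once, any pair at a labelled I-state that is bad or whose selected successor has been deleted.
2. Delete an I-state if one of its repairs fails, or if both patches of one of its repairs contain a deleted I-state.

Put $\gamma=D^{-6(\ell+1)}$, and halt early if $\lfloor\gamma n\rfloor$ repairs have been made. Enough spare I-states then remain throughout. With high probability at most $2k^{-4}\gamma n$ repairs fail.

If none fails, nothing is deleted. Otherwise Lemma 10 places the I-states with failed repairs in a $2(\ell+1)$-closed set $B$ of size at most $\zeta n$, where $\zeta=16(\ell+1)k^{-4}\gamma$. Every deleted I-state lies in $B$. Indeed, the first exception would have two walks of length at most $\ell+1$ into $B$, starting with different edges, which contradicts closedness.

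The probability that some set of at most $\zeta n$ I-states receives $\gamma n/2$ or more edges is at most
$$(e/\zeta)^{\zeta n}\,(2ed\zeta/\gamma)^{\gamma n/2}.$$
This tends to zero, because $\zeta/\gamma=O(k^{-4}\log k)$ and $\log(1/\zeta)=O(\log^2k)$. Hence at most $n^{2/3}+\gamma n/2$ repairs are ever requested, and the process does not halt early.

When it ends, each pair at a surviving labelled I-state has a surviving selected successor or an intact patch. Label the spare I-states in these patches by the nodes they were found for. Every node of $[m]$ still appears as a label, since $\zeta<1/(5m)$. So the wiring implements $\Delta$. A union bound over the finitely many policy graphs with $m$ nodes completes the proof. ∎

### A.4 Proof of Theorem 7

Assume the random edges form a thin wiring, with $D=(5ak)^6$. The chain $(X_t,G_t)$ commutes with shifts of its first coordinate. Let $B$ be one of its recurrent classes.

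Suppose $B$ contains $(x,g)$ and $(x',g)$ with $x\ne x'$. Then it is invariant under the shift by $x'-x$, and hence under all shifts, as $p$ is prime. Its stationary law is therefore shift invariant. Under this law $X_t$ is uniform and independent of $G_t$, so $\eta=1/p$. The same holds for any mixture of such laws.

Otherwise $B=\{(\phi(g),g):g\in A\}$ for some $A$ and $\phi$. Each $g\in A$ then has, for each $y$, a successor in $A$ with label $\phi(g)+y$. This cannot be a self-transition, and $\phi$ is onto.

Choose a window of $a$ consecutive residues whose preimage is smallest. Its size $s$ satisfies $1\le s\le an/p$. Add $4s$ further I-states of $A$ in decreasing order of label, starting just below the window. The four preceding windows contain enough of them. Each added I-state has at least $a\ge2$ edges into the resulting set. We obtain $5s\le nD^{-2}$ I-states spanning at least $8s$ edges, which contradicts thinness with $r=2$. ∎

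### A.5 Proof of Theorem 8

Let $\ell=\lceil\log_2m\rceil$, and identify the nodes with distinct words in $\{0,1\}^\ell$. An I-state is a tuple $(c,v,w,c')$. Here $c\in\{0,1\}^\ell$, the word $v$ is empty or lies in $\mathcal Y^\ell$, and $(w,c')\in\mathcal Y^i\times\{0,1\}^i$ for some $0\le i<\ell$. The number of I-states is
$$2^\ell(a^\ell+1)\sum_{i<\ell}(2a)^i\le(2a)^{2\ell}\le(2m)^{2\log_2(2a)}.$$
On observation $y$, slot $j\in\{0,1\}$ leads to $(c,v,wy,c'j)$ if $i+1<\ell$. Otherwise it leads to $(c'j,wy,\emptyset,\emptyset)$.

Given a policy graph $\Delta$, extend it to words. Let $A$ consist of the I-states in which $c$ is a node and $c'$ is a prefix of $\Delta(c,v)$. Put $\phi(c,v,w,c')=\Delta(c,vw)$. Choosing $j$ to be the next bit of $\Delta(c,v)$ keeps the I-state in $A$ and changes its label to $\Delta(c,vwy)$. The I-states $(c,\emptyset,\emptyset,\emptyset)$ show that $\phi$ is onto. ∎
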